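\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs,a4wide,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rad}{rad}

\title{Exact Separation Thresholds for One-shot Distributed Clustered Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how far the clustering step of one-shot distributed clustered learning (ODCL) can be improved. In the ODCL framework of Armacki et al., the sample requirement is proportional to $\alpha^2$, where $\alpha$ is the ratio of center separation to cluster radius at which the server is guaranteed to recover the $K$ clusters. It is shown that the smallest ratio achievable by any algorithm is exactly $\max\{3,\,2+2\cos(\pi/K)\}$, and that it is achieved in polynomial time. If recovery is only required when the separable clustering is unique, the limit is computational and equals $\sqrt{13}$. For $\alpha\ge\sqrt{13}$, a separable clustering can be found, and its uniqueness decided, in time polynomial in $K$ and linear in the number of users. For $3\le\alpha<\sqrt{13}$ the problem is NP-hard in three dimensions, and stays hard under a promise of uniqueness unless $\mathrm{NP}=\mathrm{RP}$. Finally, no separation suffices for the practical variant ODCL-KM++. Its mean-squared error can exceed that of purely local training by a factor of about $2\ln K$, even as the local sample size tends to infinity.
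\end{abstract}

\section{Introduction}

In distributed clustered learning, each of $m$ users holds $n$ samples from one of $K$ unknown distributions and wants the optimal model for that distribution. Users who share a distribution gain by pooling their data, but the grouping is not known. Iterative methods learn it over many communication rounds~\cite{ifca}. Armacki, Bajovic, Jakovetic and Kar~\cite{odcl} showed that one round can be enough. In their ODCL framework, users upload locally trained models, and the server clusters the models and returns the cluster averages.

The clustering algorithm enters the guarantees of~\cite{odcl} through a single number. Call a clustering $\alpha$-separable if every distance between cluster means exceeds $\alpha$ times the largest cluster radius. Any algorithm that recovers such clusterings yields order-optimal mean-squared error (MSE), under a sample requirement proportional to $\alpha^2$. For this reason,~\cite{odcl} proposes $\alpha$ as a measure of an algorithm's efficiency, and bounds it for convex clustering and spectral $K$-means.

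This leads to three questions. Firstly, what is the best efficiency that any algorithm can have? Secondly, below that value, can the server still find the clustering whenever the local models determine it? Thirdly, what is lost by using $K$-means++, as the main experiments of~\cite{odcl} do? The answers are summarized in Table~\ref{tab:main}.

\begin{table}[t]
\caption{Separation ratio $\alpha$ for exact recovery. Here $|C_{(K)}|$ is the size of the smallest cluster and $c$ is a large constant.}
\label{tab:main}
\centering\small
\begin{tabular}{lll}
\toprule
Method & Ratio & Status\\
\midrule
Convex clustering~\cite{odcl} & $4(m-|C_{(K)}|)/|C_{(K)}|$ & sufficient\\
Spectral $K$-means~\cite{odcl} & $2+2c\sqrt{m/|C_{(K)}|}$ & sufficient\\
Single linkage (folklore) & $4$ & sufficient\\
Best possible (Theorems~\ref{thm:unique},~\ref{thm:poly}) & $\max\{3,2+2\cos(\pi/K)\}$ & exact\\
Polynomial time, unique clustering (Theorems~\ref{thm:poly},~\ref{thm:hard}) & $\sqrt{13}$ & exact if $\mathrm{NP}\ne\mathrm{RP}$\\
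$K$-means++ (Theorem~\ref{thm:kpp}) & none & not order-optimal\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} Our results are the following.

$1)$ We prove that $\alpha$-separable $K$-clusterings are always unique if and only if $\alpha\ge\max\{3,2+2\cos(\pi/K)\}$. Just below this value, there are learning problems with separable local models on which no protocol substantially improves on local training.

$2)$ We give an algorithm, based on 2-SAT, that finds an $\alpha$-separable clustering and decides its uniqueness for every $\alpha\ge\sqrt{13}\approx3.606$, in any dimension.

$3)$ We prove a matching hardness result in $\mathbb{R}^3$, so $\sqrt{13}$ is the exact computational threshold.

$4)$ We construct instances that satisfy all assumptions of~\cite{odcl} and on which ODCL-KM++ is worse than not communicating at all.

\textbf{Literature review.} Three lines of work are closely related.

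\emph{Recovery under separation} is well understood for particular algorithms. At $\alpha=4$, all distances within clusters are smaller than all distances between clusters. This implies the strict separation property of~\cite{bbv}, and it is folklore that single linkage and farthest-first traversal~\cite{gonzalez} then succeed. Recovery conditions for $K$-means appear in~\cite{as,licao}, and for convex clustering in~\cite{sty,dm}. We know of no earlier guarantee that holds for all datasets at a ratio below $4$.

\emph{The complexity of clustering stable data} is surveyed in~\cite{bendavid}. A threshold of $2$ is known for perturbation resilience in general metrics~\cite{amm,bhw}, and hardness under center stability is shown in~\cite{br}. The closest Euclidean result is that of~\cite{akb}: $K$-means remains NP-hard when, for each optimal cluster, all outside points are $\sqrt{3.4}$ times farther from its mean than all inside points. An $\alpha$-separable clustering has this property with factor $\alpha-1$. These works ask for the optimizer of an objective, whereas a separable clustering need not optimize anything. Our reduction uses chains of points that can be paired in two ways, an idea found in~\cite{mnv}. The use of~\cite{vv} to obtain hardness under a promise follows~\cite{bhw}.

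\emph{$K$-means++ seeding} has an approximation ratio that is asymptotically at least $2\ln K$~\cite{av}, and at most $5(\ln K+2)$~\cite{mrs}. Reddy~\cite{reddy} recently showed that the leading constant is $2$. Theorem~\ref{thm:kpp} adapts the mechanism of the lower bound in~\cite{av}. The additions are that the loss survives Lloyd's iterations and that it appears in the statistical error.

\textbf{Paper organization.} Section~\ref{sec:problem} states the problem and Section~\ref{sec:method} gives the algorithm. Section~\ref{sec:theory} contains the results and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$ and $H_q=\sum_{u=1}^q1/u$. The angle between non-zero vectors is $\angle(u,v)\in[0,\pi]$.

\section{Problem formulation and preliminaries}\label{sec:problem}

The users are partitioned into clusters $C_1,\dots,C_K$, with $K\ge2$. A user $i\in C_k$ draws $n$ independent samples from $\mathcal{D}_k$ and computes a minimizer $a_i\in\mathbb{R}^d$ of its empirical loss. Its target $\theta_k^\star$ minimizes the population loss $\mathbb{E}_{X\sim\mathcal{D}_k}\ell(\theta;X)$. Let $D=\min_{k\neq l}\|\theta^\star_k-\theta^\star_l\|$. The \emph{average MSE} of a method is the expected squared distance between a user's final model and its target, averaged over users.

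The server sees the dataset $\{a_i\}_{i\in[m]}$. For non-empty $A\subseteq[m]$, let
\[
\mu_A=\frac1{|A|}\sum_{i\in A}a_i,\qquad \rad(A)=\max_{i\in A}\|a_i-\mu_A\|.
\]
A $K$-clustering is a partition $\cP$ of $[m]$ into $K$ non-empty sets. Its radius is $r(\cP)=\max_{A\in\cP}\rad(A)$.

\begin{definition}[\cite{odcl}, Definition 1]
A clustering $\cP$ is \emph{$\alpha$-separable} if $\|\mu_A-\mu_B\|>\alpha\, r(\cP)$ for all distinct $A,B\in\cP$.
\end{definition}

\begin{definition}
An algorithm is \emph{$\alpha$-admissible} for $K$ clusters if, given a dataset and $K$, it returns $\cP$ whenever $\cP$ is an $\alpha$-separable $K$-clustering of the dataset.
\end{definition}

\begin{remark}
Admissibility in~\cite{odcl} allows general hyperparameters. A lower bound must restrict them, as they could otherwise encode the answer. Ours holds even if the algorithm is also told the radius, the separation and the cluster sizes, because the competing clusterings in our examples are congruent.
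\end{remark}

The link with learning is Theorem 1 of~\cite{odcl}. Under Assumptions 1--6 of that paper, ODCL with an $\alpha$-admissible algorithm has MSE
\begin{equation}\label{eq:odcl}
\mathcal{O}\Big(\frac1{n|C_{(K)}|}+\frac1{n^2}+\frac m{n^3}\Big),\qquad\text{provided that } n\ge3\text{ and }\frac n{\log n}>\frac{16M\alpha^2}{D^2}.
\end{equation}
Here $M$ and the hidden constants are problem dependent, and exponentially small terms are omitted. Our statistical examples use $\ell(\theta;x)=\frac12\|\theta-x\|^2$, bounded data and a large ball as the parameter space. The six assumptions then hold, and $a_i$ is the local sample mean.

\section{The ODCL-SAT method}\label{sec:method}

For $\alpha<4$, the nearest neighbor of a point may belong to another cluster, and the correct grouping at one location may depend on distant parts of the dataset. Algorithm~\ref{alg:sat} therefore treats clustering as a constraint satisfaction problem. It lists candidate clusters, discards those that cannot be extended, and selects among the rest. We write ODCL-SAT for ODCL with this clustering step.

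\begin{algorithm}[h]
\caption{Separable clustering by 2-SAT}\label{alg:sat}
\begin{algorithmic}
\STATE {\bfseries Input:} $\{a_i\}_{i\in[m]}$, $K$ and $\alpha\ge\sqrt{13}$.
\STATE {\bfseries 1. Candidates:} Let $z_1=a_1$, and let $z_{q+1}$ be a data point farthest from $\{z_1,\dots,z_q\}$. Stop after $4K$ points, or when no new point is left. For each $q$, split $[m]$ into cells by the nearest of $z_1,\dots,z_q$. Let $\cL$ consist of all unions of one to four cells with the same $q$.
\STATE {\bfseries 2. For each $r\in\{\rad(A):A\in\cL\}$:}
\STATE (i) Let $\cF=\{A\in\cL:\rad(A)\le r\}$. Call $A,B$ \emph{compatible} if $\|\mu_A-\mu_B\|>\alpha r$.
\STATE (ii) While there are $A\in\cF$ and $i\notin A$ such that no member of $\cF$ containing $i$ is compatible with $A$, delete $A$ from $\cF$.
\STATE (iii) Introduce a Boolean variable $X_A$ for each $A\in\cF$. Impose $\bigvee_{A\ni i}X_A$ for each $i\in[m]$, and $\neg X_A\vee\neg X_B$ for each incompatible pair $A\ne B$.
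\STATE (iv) Find two solutions, or all of them if there are fewer. Output each one that selects exactly $K$ sets.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step (ii) is the usual arc consistency rule of constraint programming. Our main geometric lemma shows that, after it, every point lies in at most two members of $\cF$. The formula in step (iii) is then a 2-SAT instance, which can be solved in linear time~\cite{apt}.
\end{remark}

\section{Theoretical guarantees}\label{sec:theory}

Section~\ref{sub:main} gives the two thresholds, Section~\ref{sub:learn} applies them to learning, and Section~\ref{sub:kpp} treats ODCL-KM++.

\subsection{Main results}\label{sub:main}

Define
\[
\alpha_K=\max\Big\{3,\;2+2\cos\frac\pi K\Big\}.
\]
Thus $\alpha_2=\alpha_3=3$, $\alpha_4=2+\sqrt2$, and $\sqrt{13}<\alpha_K<4$ for $K\ge5$.

\begin{theorem}\label{thm:unique}
If $\alpha\ge\alpha_K$, every dataset in every dimension has at most one $\alpha$-separable $K$-clustering. If $\alpha<\alpha_K$, some planar dataset has two distinct, congruent $\alpha$-separable $K$-clusterings, so no algorithm is $\alpha$-admissible.
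\end{theorem}

\noindent\textit{Proof outline.} Two different separable clusterings overlap along a cycle of clusters. Each mean on one side of this cycle lies on the segment between the means of its two overlaps. Separation then limits how fast the polygon of means can turn, while a closed polygon must turn by at least $2\pi$ in total.

\begin{theorem}\label{thm:poly}
Let $\alpha\ge\sqrt{13}$. Algorithm~\ref{alg:sat} uses $K^{\mathcal{O}(1)}md$ arithmetic operations and outputs only $\alpha$-separable $K$-clusterings. It outputs one if one exists, and at least two distinct ones if two exist. For any $\alpha\ge3$, all $\alpha$-separable $K$-clusterings can be listed with $m^{4K+\mathcal{O}(1)}d$ operations.
\end{theorem}

Only squared distances are compared, so Algorithm~\ref{alg:sat} also has polynomial bit complexity when the data and $\alpha^2$ are rational.

\begin{theorem}\label{thm:hard}
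Fix $\alpha\in[3,\sqrt{13})$. Given $K$ and a dataset in $\mathbb{Q}^3$, it is NP-hard to decide whether an $\alpha$-separable $K$-clustering exists. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds such a clustering under the promise that exactly one exists.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:poly} and~\ref{thm:hard} have the same extremal configuration. Let $b_1,b_2,b_3$ be unit vectors at mutual angles of $120^\circ$, and place points at $0$ and at $2b_s,4b_s,\dots$, for $s=1,2,3$. Group the points into pairs of radius $1$. The origin can be paired along any of the three arms, and the closest means are then at distance $\|b_s-3b_t\|=\sqrt{13}$, where $s\neq t$. Below $\sqrt{13}$ a dataset can therefore encode a three-way choice. From $\sqrt{13}$ on, only two-way choices remain.
\end{remark}

\subsection{Consequences for learning}\label{sub:learn}

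\begin{corollary}\label{cor:upper}
The smallest $\alpha$ for which an $\alpha$-admissible algorithm exists is $\alpha_K$, and it is attained with polynomially many arithmetic operations. The weakest sample requirement obtainable from~\eqref{eq:odcl} is therefore $n/\log n>16M\alpha_K^2/D^2$.
\end{corollary}

This follows from Theorems~\ref{thm:unique} and~\ref{thm:poly}, using ODCL-SAT for $K\ge5$ and the listing procedure for $K\le4$. Below $\alpha_K$, separable local models can be of almost no help for learning.

\begin{corollary}\label{cor:lower}
Let $K\ge3$ and $\alpha<\alpha_K$. There is a random instance with quadratic loss and $n=1$ whose true clustering is $\alpha$-separable with probability tending to one as $m\to\infty$. On it, local training has average MSE $1$, while every protocol, with any amount of communication, has average MSE at least $\cos^2(\pi/2K)$.
\end{corollary}

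\begin{remark}
Corollary~\ref{cor:upper} removes the factors of order $m/|C_{(K)}|$ and $(m/|C_{(K)}|)^2$ from the sample requirements of ODCL-KM and ODCL-CC. Single linkage already does so, and the new content is the exact limit. This limit applies to guarantees based on separability. An analysis that also uses the distribution of the local models may require fewer samples.
\end{remark}

\subsection{ODCL-KM++ is not order-optimal}\label{sub:kpp}

ODCL-KM++ draws its first center uniformly from the local models. Each of the other $K-1$ centers is drawn with probability proportional to the squared distance from the nearest existing center. Lloyd's algorithm is then run to convergence.

\begin{theorem}\label{thm:kpp}
For every $K\ge3$ and $\varepsilon>0$, there are instances with quadratic loss, $D=1$ and arbitrarily large $|C_{(K)}|$ on which local training has average MSE $1/n$, while the average MSE $\mathcal{E}_n$ of ODCL-KM++ satisfies
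\[
\liminf_{n\to\infty}\,n\,\mathcal{E}_n\ge2H_{K-2}-\varepsilon.
\]
\end{theorem}

On these instances, averaging over the true clusters has average MSE $K/(mn)$. The seeding fails with probability of order $1/n$ and each failure has constant cost, so a small number of trials may not reveal the effect. The theorem concerns the single run specified in~\cite{odcl}, without restarts or greedy seeding.

\begin{remark}
The factor is asymptotically sharp. Suppose the seeding has expected approximation ratio $\Gamma_K$. Lloyd's iterations do not increase the $K$-means cost, and the optimal cost is at most $\sum_k\sum_{i\in C_k}\|a_i-\theta_k^\star\|^2$. By the triangle inequality, $\mathcal{E}_n$ is at most $(1+\sqrt{\Gamma_K})^2$ times the average local MSE on every instance. By~\cite{reddy}, $\Gamma_K=(2+o(1))\ln K$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The separability condition behind ODCL has two exact thresholds. It always identifies the clustering from $\max\{3,2+2\cos(\pi/K)\}$ on, and it is computationally tractable from $\sqrt{13}$ on. Replacing an admissible algorithm by one run of $K$-means++ can cost more than the whole gain from collaboration. The computational threshold in the plane remains open, as does the design of a version of Algorithm~\ref{alg:sat} with a practical dependence on $K$.

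\begin{thebibliography}{99}\small
\bibitem{odcl} A. Armacki, D. Bajovic, D. Jakovetic and S. Kar. A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866.
\bibitem{ifca} A. Ghosh, J. Chung, D. Yin and K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.
\bibitem{bbv} M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. STOC, 2008.
\bibitem{gonzalez} T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.
\bibitem{as} P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. APPROX-RANDOM, 2012.
\bibitem{licao} R. Li and J. Cao. The condition-number principle for prototype clustering. arXiv:2604.07744.
\bibitem{sty} D. Sun, K.-C. Toh and Y. Yuan. Convex clustering: model, theoretical guarantee and efficient algorithm. JMLR, 2021.
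\bibitem{dm} A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. JMLR, 2024.
\bibitem{bendavid} S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437.
\bibitem{amm} H. Angelidakis, K. Makarychev and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC, 2017.
\bibitem{bhw} M.-F. Balcan, N. Haghtalab and C. White. $k$-center clustering under perturbation resilience. ICALP, 2016.
\bibitem{br} S. Ben-David and L. Reyzin. Data stability in clustering: a closer look. Theoret. Comput. Sci., 2014.
\bibitem{akb} H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. NIPS, 2016.
\bibitem{mnv} M. Mahajan, P. Nimbhorkar and K. Varadarajan. The planar $k$-means problem is NP-hard. Theoret. Comput. Sci., 2012.
\bibitem{vv} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.
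\bibitem{av} D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA, 2007.
\bibitem{mrs} K. Makarychev, A. Reddy and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. NeurIPS, 2020.
\bibitem{reddy} A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573.
\bibitem{apt} B. Aspvall, M. Plass and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Inform. Process. Lett., 1979.
\bibitem{milnor} J. Milnor. On the total curvature of knots. Ann. of Math., 1950.
\end{thebibliography}

\appendix
\section{Outline}

Section~\ref{app:tools} collects elementary geometric facts. Section~\ref{app:main} proves Theorems~\ref{thm:unique}--\ref{thm:hard}, and Section~\ref{app:learn} proves Corollary~\ref{cor:lower} and Theorem~\ref{thm:kpp}. We identify an index $i$ with its point $a_i$ when no confusion can arise.

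\section{Geometric facts}\label{app:tools}

(F1) For points $x_1,\dots,x_q$ with mean $\bar x$, and any $z$,
\[
\frac1q\sum_i\|x_i-z\|^2=\|\bar x-z\|^2+\frac1{q^2}\sum_{i<j}\|x_i-x_j\|^2.
\]
Hence, among $q\ge2$ points in a ball of radius $\rho$, two are within distance $\rho\sqrt{2q/(q-1)}$.

(F2) In a quadrilateral $x_1x_2x_3x_4$, the sum of the squared diagonals is at most the sum of the squared sides. The difference equals $\|x_1-x_2+x_3-x_4\|^2$.

(F3) Let $\emptyset\neq B\subseteq A$, let $B'$ intersect $A$, and let $\rad(A),\rad(B')\le1$. Then $\|\mu_B-\mu_{B'}\|\le3$. Indeed, $\|\mu_B-\mu_A\|\le1$ by convexity, and $\|\mu_A-\mu_{B'}\|\le2$.

(F4) If non-zero vectors $g_1,\dots,g_p$ sum to zero, then $\sum_i\angle(g_{i-1},g_i)\ge2\pi$, with cyclic indices. This is Fenchel's inequality for polygons, see~\cite{milnor}. To prove it, take a uniformly random direction $w$. Almost surely, the sign of $\langle w,g_i\rangle$ changes at least twice around the cycle, and it changes at step $i$ with probability $\angle(g_{i-1},g_i)/\pi$.

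The \emph{overlap graph} of two partitions $\cP,\cQ$ of $[m]$ is the bipartite graph on $\cP\setminus\cQ$ and $\cQ\setminus\cP$ in which intersecting sets are adjacent.

\begin{lemma}\label{lm:degree}
Suppose all sets in $\cP$ and $\cQ$ have radius at most $1$, and the means of $\cQ$ are more than $\alpha\ge3$ apart. Then every $\cQ$-vertex has degree at least two. If $\alpha\ge2\sqrt3$, every $\cP$-vertex has degree at most two.
\end{lemma}
\begin{proof}
A $\cQ$-vertex $B$ is covered by its neighbors. If $A$ is the only one, then $B\subsetneq A$, so another $B'\in\cQ$ intersects $A$. This contradicts (F3). The neighbors of a $\cP$-vertex $A$ have their means within distance $2$ of $\mu_A$. If there were three, two of these means would be within $2\sqrt3$, by (F1).
\end{proof}

\section{Main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:unique}}

\emph{Examples.} For $K=2$, take the points $0,2,4$ on a line. The clusterings $\{\{0\},\{2,4\}\}$ and $\{\{0,2\},\{4\}\}$ both have radius $1$ and means at distance $3$. For $K\ge3$, take the vertices of a regular $2K$-gon of side $2$. Its sides form two perfect matchings. Each is a $K$-clustering of radius $1$ whose means form a regular $K$-gon of side $2+2\cos(\pi/K)=\alpha_K$. Repeating all points equally often gives examples with arbitrarily large clusters.

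\emph{Uniqueness.} Let $\alpha\ge\alpha_K$ and suppose that $\cP\ne\cQ$ are $\alpha$-separable $K$-clusterings, with $r(\cP)\le r(\cQ)$. If $r(\cQ)=0$, both are the partition into groups of equal points, which is impossible. We may thus scale so that $r(\cQ)=1$ and $r:=r(\cP)\le1$. The overlap graph has the same number $j$ of vertices on each side, with $1\le j\le K$. Adjacent sets have means within distance $1+r$.

\emph{Step 1: every $\cQ$-vertex has degree exactly two.} If $K\ge5$, then $\alpha>2\sqrt3$. By Lemma~\ref{lm:degree}, there are at most $2j$ edges and every $\cQ$-degree is at least two, which proves the claim.

Now let $K\le4$. There is no 4-cycle, since (F2), applied to its four means, would give
\[
\alpha^2(1+r^2)<4(1+r)^2\le8(1+r^2).
\]
Suppose that a $\cQ$-vertex $B_0$ has three neighbors $A_1,A_2,A_3$. Every other $\cQ$-vertex has at least two neighbors and shares at most one with $B_0$. This forces $j=K=4$. Each of the other three $\cQ$-vertices is adjacent to the fourth $\cP$-vertex $A_0$ and to exactly one of $A_1,A_2,A_3$. As there is no 4-cycle, we can label them $B_1,B_2,B_3$, with $B_i$ adjacent to $A_i$.

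Write $\mu_i=\mu_{A_i}$ and $\nu_i=\mu_{B_i}$, and let $\bar\mu,\bar\nu$ be their averages over $i=1,2,3$. Here $\alpha\ge2+\sqrt2$, so $\alpha^2>11.6$. The points $\nu_1,\nu_2,\nu_3$ are within $1+r$ of $\mu_0$, so (F1) gives $\sqrt3(1+r)>\alpha$, and hence $r>0.97$. Again by (F1),
\[
\|\bar\mu-\nu_0\|^2\le4-\frac{\alpha^2r^2}3<0.4,\qquad
\frac13\sum_{i=1}^3\|\nu_i-\bar\nu\|^2\le\frac13\sum_{i=1}^3\|\nu_i-\mu_0\|^2\le4.
\]
Since $\|\bar\nu-\bar\mu\|\le2$, we obtain the contradiction
\[
\alpha^2<\frac13\sum_{i=1}^3\|\nu_i-\nu_0\|^2\le4+\big(2+\sqrt{0.4}\big)^2<11.
\]

\emph{Step 2: a cycle cannot close.} The overlap graph has $2j$ vertices and $2j$ edges, so it contains a cycle $B_1,A_1,\dots,B_p,A_p$, with $B_i\in\cQ$, $A_i\in\cP$ and $p\le K$. By Step 1, $B_i$ is the disjoint union of $B_i\cap A_{i-1}$ and $B_i\cap A_i$. Its mean $\nu_i$ lies on the segment between the means of these two sets. Hence there are a unit vector $u_i$ and $s_i,t_i\in[0,1]$ such that
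\[
\mu_{B_i\cap A_i}=\nu_i+s_iu_i,\qquad\mu_{B_i\cap A_{i-1}}=\nu_i-t_iu_i.
\]
The means of $B_i\cap A_i$ and $B_{i+1}\cap A_i$ are both within distance $1$ of $\mu_{A_i}$. Therefore
\[
g_i:=\nu_{i+1}-\nu_i=s_iu_i+w_i+t_{i+1}u_{i+1},\qquad\text{with }\|w_i\|\le2.
\]
Let $\varphi_i=\angle(u_i,g_i)$ and $\psi_i=\angle(g_i,u_{i+1})$. Projecting onto the direction of $g_i$ gives
\[
\alpha<\|g_i\|\le2+s_i\cos\varphi_i+t_{i+1}\cos\psi_i.
\]
As $\alpha\ge3$, both cosines are positive. It follows that
\[
2\cos\frac\pi K<\cos\varphi_i+\cos\psi_i\le2\cos\frac{\varphi_i+\psi_i}2,
\]
so $\varphi_i+\psi_i<2\pi/K$. Since $\angle(g_{i-1},g_i)\le\psi_{i-1}+\varphi_i$, we get $\sum_i\angle(g_{i-1},g_i)<2\pi p/K\le2\pi$. The $g_i$ are non-zero and sum to zero, so this contradicts (F4). \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

We first show that the formula built by Algorithm~\ref{alg:sat} has at most two literals per clause.

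\begin{lemma}\label{lm:two}
Let $\cF$ be a family of sets of radius at most $r$. Suppose that, for every $A\in\cF$ and every data point $y\notin A$, there is $B\in\cF$ with $y\in B$ and $\|\mu_A-\mu_B\|>\sqrt{13}\,r$. Then no point belongs to three members of $\cF$.
\end{lemma}
\begin{proof}
If $r=0$, the hypothesis forces each member to be a full group of equal points, and the claim is clear. Let $r=1$. The hypothesis has three consequences.

(a) If $y\notin A\in\cF$, then $\|y-\mu_A\|>\sqrt{13}-1>2.6$.

(b) No member of $\cF$ is properly contained in another, by (F3).

(c) If distinct $A,B\in\cF$ both contain $x$, then $\|\mu_A+\mu_B-2x\|<1.2$. Indeed, (a) applied to a point of $B\setminus A$ gives $\|\mu_A-\mu_B\|>1.6$. The parallelogram law then gives $\|\mu_A+\mu_B-2x\|^2<4-1.6^2=1.2^2$.

Suppose that $x$ belongs to distinct $A_1,A_2,A_3\in\cF$, with means $c_1,c_2,c_3$.

\emph{Step 1: each $A_i$ has a point $y_i$ outside the other two sets.} Suppose instead that $A_1\subseteq A_2\cup A_3$. By (b), there are $y\in A_1\setminus A_2$ and $y'\in A_1\setminus A_3$. Then $y\in A_3$ and $y'\in A_2$. Applying (a) and (F2) to the quadrilateral $c_2\,y'\,y\,c_3$ gives
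\[
2\cdot2.6^2<\|c_2-y\|^2+\|y'-c_3\|^2\le1+4+1+4,
\]
which is false.

\emph{Step 2: a single mean is far from both $c_2$ and $c_3$.} For $j=2,3$, the hypothesis provides $B_j\in\cF$ containing $y_1$, whose mean $e_j$ satisfies $\|e_j-c_j\|^2>13$. Put $w_j=(e_j-y_1)+(x-c_j)$, so that $\|w_j\|\le2$. If $B_2\ne B_3$, two uses of (c) give $\|w_2+w_3\|<2.4$. Since $\|y_1-x\|\le2$, we would have
\[
26<\sum_{j=2,3}\|(y_1-x)+w_j\|^2\le2\cdot4+2\cdot2\cdot2.4+2\cdot4=25.6.
\]
Thus $B_2=B_3$. Call its mean $b_1$, and define $b_2,b_3$ in the same way from $y_2,y_3$. Then
\[
\|b_i-c_i\|\le2,\qquad\|b_i-c_j\|^2>13\quad\text{for all }i\ne j.
\]

\emph{Step 3: summing the six distances.} Translate so that $c_1+c_2+c_3=0$. Then $\sum_i\|c_i\|^2\le\sum_i\|c_i-x\|^2\le3$, and so $\sum_i\|c_i\|\le3$. With $v_i=b_i-c_i$,
\[
78<\sum_{i\ne j}\|b_i-c_j\|^2=6\sum_i\|c_i\|^2+6\sum_i\langle v_i,c_i\rangle+2\sum_i\|v_i\|^2\le18+36+24=78,
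\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\cP$ be any $\alpha$-separable $K$-clustering and let $r=r(\cP)$.

\emph{The list $\cL$ contains $\cP$.} Points in different clusters are more than $(\alpha-2)r\ge1.6r$ apart. Imagine the farthest-first traversal run to the end, and let $q$ be the first index at which every point is within $1.6r$ of $\{z_1,\dots,z_q\}$. Each cell at stage $q$ then lies in a single cluster. The points $z_1,\dots,z_q$ are pairwise more than $1.6r$ apart. Since $\sqrt{5/2}<1.6$, (F1) shows that each cluster contains at most four of them. Hence $q\le4K$ and $\cP\subseteq\cL$.

\emph{The clustering $\cP$ is a solution.} The value $r$ is among those tried. In that iteration, no member of $\cP$ can be the first one deleted, because the others are compatible with it and cover its complement. So $\cP$ survives step (ii), and it satisfies the formula.

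\emph{For a given $r$, all solutions have the same size.} Intersecting members of $\cF$ have means within $2r$, so they are incompatible. Every solution is thus a partition with radii at most $r$ and means more than $\alpha r$ apart. If it has $K$ parts, it is $\alpha$-separable. For $r=0$ there is at most one solution. For $r>0$, apply Lemma~\ref{lm:degree} to two solutions in both orders, using $\sqrt{13}>2\sqrt3$. Their overlap graph is 2-regular, so they have equally many parts.

Consequently, the iteration with $r=r(\cP)$ outputs either $\cP$ or two distinct $\alpha$-separable $K$-clusterings. As $\cP$ was arbitrary, the claims on the output follow.

\emph{Running time.} We have $|\cL|=\mathcal{O}(K^5)$, so building the list, pruning it and writing the formulas take $K^{\mathcal{O}(1)}md$ operations. After step (ii), Lemma~\ref{lm:two} applies, so each formula is a 2-SAT instance. An empty clause means that there is no solution. Given one solution, we look for a second by forcing each variable in turn to the opposite value.

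\emph{Listing for $\alpha\ge3$.} The average of four independent uniform points of $A\in\cP$ has mean squared distance at most $r^2/4$ from $\mu_A$. So some such average is within $r/2$ of $\mu_A$. Choose one for every cluster. Each point is within $3r/2$ of the average chosen for its own cluster, and more than $\alpha r-3r/2\ge3r/2$ from the others. It therefore suffices to try all $m^{4K}$ choices, assign each point to the nearest average, and test separability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Given a 3-CNF formula, we build in polynomial time a dataset whose $\alpha$-separable $K$-clusterings are in bijection with the satisfying assignments. The assignment can be read off the clustering. This proves NP-hardness. The second claim then follows from the theorem of Valiant and Vazirani~\cite{vv}: a randomized polynomial-time algorithm that solves all uniquely satisfiable 3-CNF formulas would give $\mathrm{NP}=\mathrm{RP}$. Clauses may repeat literals.

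Put $h=\alpha-0.1$, and note that
\begin{equation}\label{eq:h}
2.9\le h<\alpha<\min\big\{\sqrt{13},\sqrt{h^2+2}\big\}.
\end{equation}

\emph{Step 1: the drawing.} In the plane $z=0$, draw a \emph{track} for each variable. It consists of two long sides parallel to the first axis, joined by semicircles. Label the sides $0$ and $1$.

In the plane $z=h$, draw a \emph{theta} for each clause. It consists of two junctions joined by three otherwise disjoint paths, labeled $1,2,3$. The paths are continuously differentiable curves made of segments and circular arcs. They leave each junction along segments at mutual angles of $120^\circ$, and have long straight middle parts parallel to the second axis.

Use translates of one track and of one theta, placed side by side with unit gaps. The end pieces have a fixed shape, independent of the formula. Make the straight parts long enough that, seen from above, each middle part crosses each side once, and all end pieces are at distance at least $1$ from the curves of the other plane. Finally, magnify both planes by an integer $\Lambda$, keeping $h$ fixed. Below, $o(1)$ refers to $\Lambda\to\infty$. It is uniform in the formula, since the drawing has a fixed finite set of local shapes.

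Path $s$ of a clause $l_1\vee l_2\vee l_3$ will stand for the statement that $s$ is the first position holding a true literal. \emph{Mark} its crossing with side $b$ of a variable $v$ if setting $v=b$ makes $l_s$ false or makes some $l_t$, $t<s$, true.

\emph{Step 2: the points.} We subdivide the curves to obtain a graph $G$. Call the junctions and crossings \emph{sites}. Within distance $20$ of each site, place vertices at spacing exactly $2$. At a junction, and on both curves at an unmarked crossing, the site itself is a vertex. At a marked crossing, the site is the midpoint of an edge on each curve. We say that these two edges \emph{conflict}.

Each remaining stretch of curve has length $\Omega(\Lambda)$. It can be cut into equal arcs of length $2+o(1)$, and the number of arcs can be given either parity. Proceeding along each curve, choose the parities so that:
\begin{itemize}
\item each track is an even cycle, with perfect matchings $M_0$ and $M_1$, and the conflicting edges on side $b$ belong to $M_b$;
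\item each path of a theta has an odd number of edges, and its conflicting edges are in odd positions.
\end{itemize}
Round all coordinates to multiples of $1/\Lambda$. Add one more component, the \emph{anchor}: a path on four collinear integer points with spacing $2$, at distance more than $10$ from everything else. The dataset is the vertex set of $G$, and $K=m/2$. We take $\Lambda$ to be a large constant depending only on $\alpha$, so the construction takes polynomial time.

A theta has exactly three perfect matchings. The $s$-th uses the odd edges of path $s$ and the even edges of the other two paths. The anchor has exactly one. A perfect matching of $G$ is thus a choice of a value for each variable and a position for each clause. By the marking rule, it contains no conflicting pair exactly when each chosen position is the first true position of its clause. Hence conflict-free perfect matchings are in bijection with satisfying assignments.

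\emph{Step 3: distances.} Edges have length $2+o(1)$. Non-adjacent vertices are at distance at least $4-o(1)$ along a curve, $2\sqrt3-o(1)$ across a junction, and $h-o(1)$ between the planes. Other pairs are far apart. So all non-adjacent vertices are at least $2.9-o(1)$ apart.

The midpoints of two conflicting edges are $h+o(1)$ apart. For any other two disjoint edges, the distance between the midpoints is large or, up to $o(1)$, at least:
\begin{itemize}
\item $4$, if they lie along the same curve or on the anchor;
\item $\sqrt{13}$, if they lie on different arms of a junction, since the squared distance is $i^2+ij+j^2$ for odd positive $i,j$, not both $1$;
\item $\sqrt{h^2+2}$, if they lie on the two curves of an unmarked crossing, since both offsets from the site are odd;
\item $\sqrt{h^2+4}$, if they lie on the two curves of a marked crossing, since the offsets are even and not both zero.
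\end{itemize}
Viewed as a $K$-clustering, a perfect matching has radius $1+o(1)$. By~\eqref{eq:h}, for large $\Lambda$ it is $\alpha$-separable if and only if it is conflict-free.

\emph{Step 4: there are no other separable clusterings.} Let $\cP$ be an $\alpha$-separable $K$-clustering of radius $r$. Since $G$ has fewer than $K$ components, some edge joins two different clusters. Thus $3r\le\alpha r<2r+2+o(1)$, that is, $r<2+o(1)$.

It follows that anchor points share no cluster with other points. They also do not form a single cluster, which would have radius $3$. Any partition of $\{0,2,4,6\}$ into two or more parts has two means within distance $4$. Therefore $3r<4$, and every cluster has diameter less than $8/3$. By Step 3, every cluster is a clique of $G$, so it is a vertex or an edge. As $K=m/2$, $\cP$ is a perfect matching. \qed

\section{Results on learning}\label{app:learn}

\subsection{Proof of Corollary~\ref{cor:lower}}

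Take the regular $2K$-gon of side $2$ and choose one of its two perfect matchings by a fair coin. Let $\mathcal{D}_k$ be uniform on the endpoints of the $k$-th chosen side, so that $\theta_k^\star$ is its midpoint. Assign users to clusters independently and uniformly. Each local model is at distance $1$ from its target. By the law of large numbers, the cluster means converge to the midpoints. The true clustering is thus $\alpha$-separable with probability tending to one.

For either outcome of the coin, the $m$ samples are independent and uniform on the vertices. The data are therefore independent of the coin. Given all the data, a user's target is equally likely to be the midpoint of either side at its vertex. These midpoints are $2\cos(\pi/2K)$ apart, so any estimate has conditional MSE at least $\cos^2(\pi/2K)$. \qed

\subsection{Proof of Theorem~\ref{thm:kpp}}

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb{R}^K$. Set $\theta_1^\star=2e_1$, $\theta_2^\star=0$, and $\theta_k^\star=e_k$ for $k\ge3$. Let $\mathcal{D}_k$ be uniform on the unit sphere around $\theta_k^\star$, so that the local MSE is $1/n$. Let $|C_1|=m_1$, $|C_2|=m_2$ and $|C_k|=s$ for $k\ge3$. We call $C_3,\dots,C_K$ \emph{leaves}.

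Fix the sizes and let $n\to\infty$. Let $\Psi$ be the event that all local models are within $n^{-1/4}$ of their targets. By Hoeffding's inequality, $\mathbb{P}(\Psi^c)=o(1/n)$. Condition on data in $\Psi$. The $o(1)$ terms below are uniform over such data.

\emph{Seeding.} Suppose that the first seed is $a_j$ with $j\in C_1$, and put $W_j=\sum_{i\in C_1}\|a_i-a_j\|^2$. The second seed falls in $C_2$ with probability $\beta+o(1)$, where
\[
\beta=\frac{4m_2}{4m_2+5(K-2)s}.
\]
Afterwards, while $u\ge1$ leaves have no seed, the total sampling weight is $us+o(1)$. The next seed falls in a new leaf with probability $1-o(1)$. If $C_1$ still has a single seed, the next seed falls in $C_1$ with probability $W_j/(us+o(1))$.

Let $E$ be the event that the first two seeds fall in $C_1$ and $C_2$, in this order, exactly one later seed falls in $C_1$, and the rest fall in distinct leaves. The extra seed in $C_1$ can be drawn at any $u\in[K-2]$. Since $W_j$ is bounded, $\mathbb{E}[W_j\mathbb{I}_\Psi]=2(m_1-1)/n-o(1/n)$. Summing over $j$ and $u$ gives
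\[
\mathbb{P}(E\cap\Psi)=(1+o(1))\,\frac{m_1}m\,\beta\,\frac{2(m_1-1)}{n}\,\frac{H_{K-2}}s.
\]

\emph{Lloyd's iterations.} On $E\cap\Psi$, exactly one leaf $C_k$ has no seed. Its points are at distance $1+o(1)$ from the seed in $C_2$, and at least $\sqrt2-o(1)$ from the others. The first iteration therefore forms the cluster $C_2\cup C_k$, whose center is $\frac s{s+m_2}e_k+o(1)$.

All points of this cluster are within $\max\{s,m_2\}/(s+m_2)+o(1)$ of its center, and at least $1-o(1)$ from every other center. Every other point has a center within $o(1)$. For large $n$, later iterations can thus only redistribute $C_1$ between its two centers. The users of $C_2\cup C_k$ receive a common model, so their total squared error is at least $sm_2/(s+m_2)$. Hence
\[
\liminf_{n\to\infty}n\,\mathcal{E}_n\ge2H_{K-2}\cdot\frac{m_1(m_1-1)}{m^2}\cdot\beta\cdot\frac{m_2}{m_2+s}.
\]
With $m_2=s^2$ and $m_1=s^3$, the last three factors tend to one as $s\to\infty$. \qed

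\end{document}
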